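\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Geom}{\mathrm{Geom}}

\title{The limits of compound geometric approximation for M/G/1 queues and IFR distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
Consider an M/G/1 queue with load $\rho$ and NBUE service time $S$, and let $\gamma=1-\E[S^2]/(2(\E S)^2)$. Daly showed that the equilibrium number of customers is within $\rho^2\gamma$ of a geometric distribution in total variation. We determine how far this can be improved when any compound geometric approximation is allowed. The worst-case error of the best one has order $\rho^2\gamma\min\{1,(1-\rho)\log(1/\gamma)\}$. We find its exact asymptotics as $\rho\to1$ and $\gamma\to0$, which have a threshold at $(1-\rho)\log(1/\gamma)=1/(e-1)$. For $\rho\le1/2$ the best constant in front of $\rho^2\gamma$ is $1-\rho^2$. We also show that for each such queue, and for each discrete distribution with increasing failure rate, compounding improves on the best geometric approximation by at most an absolute constant factor.

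\section{Introduction and main result}\label{sec:intro}

Write $N\sim\Geom(q)$ if $\P(N=k)=q(1-q)^k$ for $k\ge0$, where $0<q\le1$. A random variable $Y$ is compound geometric if it is distributed as $X_1+\cdots+X_N$, where the $X_i$ are i.i.d., positive, integer-valued and independent of $N$. For a nonnegative, integer-valued $W$ we study
$$
\Delta(W)=\inf\{d_{TV}(W,Y):Y\mbox{ compound geometric}\}\,,
$$
where $d_{TV}(W,Y)=\sup_A|\P(W\in A)-\P(Y\in A)|$. Both $q$ and the law of $X_1$ are free, so a lower bound on $\Delta(W)$ limits every compound geometric approximation theorem for $W$.

Daly \cite{d16} studied such approximations when the failure rate of $W$ is bounded below. In one of his applications, $W$ is the equilibrium number of customers in an M/G/1 queue with load $\rho\in(0,1)$. The service time $S$ is new better than used in expectation (NBUE), that is, $\E[S-t|S\ge t]\le\E S$ for all $t\geq0$. His Corollary 1.2 states that
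\begin{equation}\label{eq:daly}
d_{TV}(W,\Geom(1-\rho))\le\rho^2\gamma\,,\qquad\gamma=1-\frac{\E[S^2]}{2(\E S)^2}\,.
\end{equation}
Here $0\le\gamma\le1/2$, and $\gamma=0$ only for exponential service times.

The bound (\ref{eq:daly}) does not vanish in heavy traffic. Error bounds for geometric sums do: see Brown \cite{b90}, Kalashnikov \cite{k97}, and Pek\"oz, R\"ollin and Ross \cite{prr13}. For the exponential approximation of the waiting time, Gaunt and Walton \cite{gw} obtain the optimal order $1-\rho$ in Wasserstein distance. Chatterjee, Maguluri and Mukherjee \cite{cmm} obtain higher orders for the sojourn time, in Zolotarev distances, when moments of $S$ match exponential ones. Daly and Lef\`evre \cite{dl} extend the upper bounds of \cite{d16} in other directions. Sharp Kolmogorov bounds for exponential approximation under ageing conditions are given by Daley \cite{da88} and Brown \cite{b15}. We know of no earlier lower bound in this setting that applies to all compound geometric approximations at once.

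One might guess that a suitable approximation has error $O((1-\rho)\gamma)$. This is false by a logarithmic factor. Let $\mathcal S_\gamma$ be the set of NBUE service time distributions with a given value $\gamma\in(0,1/2]$, and let
$$
\mathcal E(\rho,\gamma)=\sup_{S\in\mathcal S_\gamma}\Delta(W)\,.
$$
Put $\tau_0=1/(e-1)$ and $\tau=\min\{(1-\rho)\log(1/\gamma),\tau_0\}$. Let $s\ge1$ solve $s/(e^s-1)=\tau$, and define
\begin{equation}\label{eq:kappa}
\kappa=se^{-s}\,,\qquad c=\frac{e^\tau(s-1)}{s+\tau-1}\,,\qquad Y^*\sim\Geom\left(\frac{1-\rho}{1-c\rho^2\gamma}\right).
\end{equation}
Note that $\kappa=\tau(1-e^{-s})$ lies between $(1-e^{-1})\tau$ and $\tau$. Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $\rho\in(0,1)$ and $\gamma\in(0,1/2]$:
\begin{enumerate}
\item[(i)] every $S\in\mathcal S_\gamma$ satisfies
$d_{TV}(W,Y^*)\le\rho^2\gamma\big(\kappa+C\sqrt{(1-\rho)\tau}\big)$;
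\item[(ii)] some $S\in\mathcal S_\gamma$ satisfies
$\Delta(W)\ge\rho^2\gamma\max\big\{\tau/C,\ \kappa-C\sqrt{(1-\rho)\tau}\big\}$.
\end{enumerate}
Consequently $\mathcal E(\rho,\gamma)$ lies between two positive absolute multiples of
$$
\rho^2\gamma\min\{1,(1-\rho)\log(1/\gamma)\}\,,
$$
and $\mathcal E(\rho,\gamma)\sim\gamma\kappa$ as $\rho\to1$ and $\gamma\to0$, at any relative speeds.
\end{thm}

Thus, in this limit, a geometric law chosen from $\rho$ and $\gamma$ alone does as well in the worst case as a compound geometric law chosen with full knowledge of $S$. If $(1-\rho)\log(1/\gamma)\ge\tau_0$ then $c=0$ and $\kappa=1/e$, so Daly's approximation is asymptotically optimal. If $(1-\rho)\log(1/\gamma)$ stays a fixed amount below $\tau_0$, it is not (see Section \ref{sec:each}). If $(1-\rho)\log(1/\gamma)\to0$ then $\mathcal E(\rho,\gamma)\sim(1-\rho)\gamma\log(1/\gamma)$.

Section \ref{sec:ifr} gives a general lower bound for $\Delta(W)$ and applies it to distributions with increasing failure rate (IFR). Section \ref{sec:queue} applies it to the queue and constructs the extremal service times. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and Section \ref{sec:further} contains two further lower bounds. We use generating functions throughout, and do not rely on the results of \cite{d16}.

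\subsection{The best constant at a given load}

Let $B(\rho)=\sup_\gamma\mathcal E(\rho,\gamma)/(\rho^2\gamma)$ be the best constant which can be inserted in (\ref{eq:daly}) when the approximation is chosen freely. Since $\kappa\le1/e$, with equality for small $\gamma$, Theorem \ref{thm:main} gives
$$
B(\rho)=e^{-1}+O\big(\sqrt{1-\rho}\big)\,.
$$
For loads up to $1/2$ we can find $B(\rho)$ exactly.

\begin{thm}\label{thm:light}
Let $\rho\le1/2$ and $\gamma\in(0,1/2]$. Every $S\in\mathcal S_\gamma$ satisfies
$$
d_{TV}(W,\Geom(1-\rho))\le(1-\rho^2)\rho^2\gamma\,,
$$
and some $S\in\mathcal S_\gamma$ satisfies $\Delta(W)\ge(1-\rho^2)\rho^2\gamma\, e^{-\rho\sqrt{2\gamma}}$. Hence $B(\rho)=1-\rho^2$.
\end{thm}

We do not determine the exact value of $B(\rho)$ for $1/2<\rho<1$.

\subsection{Notation}

The letter $C$ denotes positive absolute constants, which may change from line to line. For $f=\sum_kf_kz^k$ we put $\|f\|=\sum_k|f_k|$, so that $\|ff'\|\le\|f\|\|f'\|$ for any two such series. We write $O(x)$ for a number or series of norm at most $Cx$. The probability generating functions (p.g.f.s) of $W$ and $Y$ are $w$ and $y$, so $d_{TV}(W,Y)=\frac12\|w-y\|$. If $\ell$ is a p.g.f.\ with mean $\mu$, then $(1-\ell)/(1-z)$ has norm $\mu$, and so
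\begin{equation}\label{eq:shift}
\|(1-\ell)f\|\le\mu\|(1-z)f\|\,.
\end{equation}
Let $G_\mu$ be geometric with mean $\mu$. Its p.g.f.\ $g_\mu=(1+\mu(1-z))^{-1}$ satisfies
\begin{equation}\label{eq:geo}
\|(1-z)g_\mu\|=\frac2{1+\mu}\,,\qquad g_\mu-g_\nu=(\nu-\mu)(1-z)g_\mu g_\nu\,.
\end{equation}
If $Y$ is compound geometric then
\begin{equation}\label{eq:cg}
\frac1y=1+\sum_{j\ge1}\pi_j(1-z^j)\,,\qquad\pi_j=\frac{1-q}q\,\P(X_1=j)\ge0\,.
\end{equation}

\section{Lower bounds for IFR distributions}\label{sec:ifr}

For $0<z<1$ define
$$
\Phi_W(z)=\frac{1/w(z)-1}{1-z}\,.
$$
This is constant for geometric $W$. For compound geometric $Y$, (\ref{eq:cg}) shows that $\Phi_Y(z)=\sum_j\pi_j(1+z+\cdots+z^{j-1})$ is nondecreasing. In our applications $\Phi_W$ is nonincreasing, and this conflict is the source of a lower bound. Assume that $\E W<\infty$ and put
$$
m=1+\E W\,,\qquad z_1=1-\frac1{2m}\,,\qquad z_2=1-\frac1{4m}\,.
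$$

\begin{lem}\label{lem:two}
If $d_{TV}(W,Y)\le\epsilon\le1/4$ then $|\Phi_W(z_i)-\Phi_Y(z_i)|\le16\,i\,m\epsilon$ for $i=1,2$. Moreover,
$$
\Delta(W)\ge\frac{\Phi_W(z_1)-\Phi_W(z_2)}{48m}\,.
$$
\end{lem}
\begin{proof}
We have $w(z_i)\ge1-(1-z_i)\E W\ge1/2$ and $|w(z_i)-y(z_i)|\le\epsilon$. Hence $|1/w(z_i)-1/y(z_i)|\le8\epsilon$, which gives the first claim. The second follows from the monotonicity of $\Phi_Y$ if $\Delta(W)<1/4$, and from $0\le\Phi_W(z_i)\le2m$ otherwise.
\end{proof}

\begin{thm}\label{thm:rigid}
Suppose that $\E W<\infty$ and $\Phi_W$ is nonincreasing, and let $\mu=\Phi_W(z_1)$. For every $\epsilon>\Delta(W)$,
$$
d_{TV}(W,G_\mu)\le C\big\{\epsilon+d_{TV}(W,W+G_{m\epsilon})\big\}\,,
$$
where $G_{m\epsilon}$ is independent of $W$.
\end{thm}
\begin{proof}
We may assume that $\epsilon\le1/4$. Choose a compound geometric $Y$ with $d_{TV}(W,Y)\le\epsilon$. Let $n=\lceil m\rceil$ and
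$$
\nu=\sum_{j\le n}j\pi_j\,,\qquad\sigma=\sum_{j\le n}\binom j2\pi_j\,,\qquad\beta=\sum_{j>n}\pi_j\,.
$$
For $1\le k\le n$ we have $z_2^k-z_1^k\ge kz_1^{k-1}/(4m)\ge k/(8m)$. By Lemma \ref{lem:two} and the monotonicity of $\Phi_W$,
$$
\frac{\sigma+\beta m^2/2}{8m}\le\Phi_Y(z_2)-\Phi_Y(z_1)\le48m\epsilon\,.
$$
Thus $\sigma\le Cm^2\epsilon$ and $\beta\le C\epsilon$. Now write
$$
\Phi_Y=\nu-(1-z)R+\sum_{j>n}\pi_j\frac{1-z^j}{1-z}\,,\qquad R=\sum_{j\le n}\pi_j\sum_{i=0}^{j-2}(j-1-i)z^i\,,
$$
where $\|R\|=\sigma$. Evaluating at $z_1$ gives $|\mu-\nu|\le16m\epsilon+\sigma/(2m)+2m\beta\le Cm\epsilon$. Also $\mu\ge\Phi_W(1-)=\E W$, so $\|(1-z)g_\mu\|\le2/m$. From the identity
$$
y-g_\mu=yg_\mu\Big\{(\mu-\nu)(1-z)+(1-z)^2R-\sum_{j>n}\pi_j(1-z^j)\Big\}
$$
we obtain
$$
w-g_\mu=(1-z)yQ+O(\epsilon)\,,\qquad Q=(1-z)g_\mu R\,,\quad\|Q\|\le Cm\epsilon\,.
$$
Let $\ell=g_{m\epsilon}$, so that $m\epsilon(1-z)\ell=1-\ell$. Then
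$$
\|\ell(w-g_\mu)\|\le C\|(1-\ell)y\|+C\epsilon\le C\|(1-\ell)w\|+C\epsilon\,.
$$
By (\ref{eq:shift}), $\|(1-\ell)(w-g_\mu)\|\le\|(1-\ell)w\|+2\epsilon$. Adding these bounds completes the proof.
\end{proof}

Write $\bar F(j)=\P(W\ge j)$. Recall that $W$ is IFR if $r(j)=\P(W=j)/\bar F(j)$ is nondecreasing on $\{j:\bar F(j)>0\}$. We will use the observation, due to Brown \cite{b90}, that compound geometric laws are new worse than used:
\begin{equation}\label{eq:nwu}
\P(Y\ge i+j)\ge\P(Y\ge i)\,\P(Y\ge j)\,.
\end{equation}
Indeed, once the partial sums reach $i$, what remains to be added is an independent copy of $Y$.

\begin{cor}\label{cor:ifr}
If $W$ is IFR and $\mu=\Phi_W(z_1)$, then $\Delta(W)\le d_{TV}(W,G_\mu)\le C\Delta(W)$.
\end{cor}
\begin{proof}
The quantity $1/(1+\Phi_W(z))$ is the average of $r(j)$ with weights proportional to $z^j\bar F(j)$. These weights increase stochastically with $z$, so $\Phi_W$ is nonincreasing. By Theorem \ref{thm:rigid}, it suffices to show that $\|(1-g_{m\epsilon})w\|\le48\epsilon$ whenever $\Delta(W)<\epsilon\le1/12$.

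Let $j$ be the largest integer with $\bar F(j)\ge1/2$, and $n$ the largest with $\bar F(n)\ge12\epsilon$. The IFR property gives $\bar F(l(j+1))\le2^{-l}$, so $m\le2(j+1)$. Together with (\ref{eq:nwu}), it also gives
$$
\bar F(n)e^{-jr(n)}\ge\bar F(n+j)\ge\bar F(n)\bar F(j)-3\epsilon\ge\bar F(n)/4\,.
$$
Hence $(j+1)r(n)\le1+\log4$, and $r(n)\le6/m$. It follows that $w_n\le6/m$, and that $w_i-w_{i+1}\le r(i)w_i\le6w_i/m$ for $i<n$. The coefficients of $\widetilde w=\sum_{i\le n}w_iz^i$ therefore have total decrease at most $12/m$, so $\|(1-z)\widetilde w\|\le24/m$. Since $\|w-\widetilde w\|\le12\epsilon$, the required bound follows from (\ref{eq:shift}).
\end{proof}

This covers the P\'olya and Poisson process examples in Section 2 of \cite{d16}.

\begin{remark}
\emph{The second term in Theorem \ref{thm:rigid} cannot be dropped. If $W=2+2G_\nu$ then $\Phi_W=(1+\nu)(1+z)/z^2$ is decreasing, and $\Delta(W)\le d_{TV}(W,2G_\nu)=1/(1+\nu)$. However, every geometric law gives mass at most $1/2$ to $\{2,4,6,\ldots\}$, and so is at distance at least $1/2$ from $W$.}
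\end{remark}

\section{Lower bounds for the M/G/1 queue}\label{sec:queue}

Let $W$ be the number of customers in the queue, with $S\in\mathcal S_\gamma$. We scale time so that $\E S=1$, and put
$$
p=1-\rho\,,\qquad\eta=\rho^2\gamma\,,\qquad L=\log(1/\gamma)\,.
$$
Let $I(x)=\E(S-x)^+$. The NBUE property says that $v(x)=\P(S>x)-I(x)$ is nonnegative. Since $\int_0^\infty v=\gamma$, we may let $U$ have density $v/\gamma$. As $I(0)=1$ and $-1\le I'\le-I$, we have $1-x\le I(x)\le e^{-x}$. Therefore
\begin{equation}\label{eq:U}
v(x)\le x\,,\qquad\P(U>x)\le\frac{I(x)}\gamma\le e^{L-x}\,,\qquad\E(U-L)^+\le1\,.
\end{equation}
With $\zeta=\rho(1-z)$, define the p.g.f.s
$$
a=\E e^{-\zeta S}\,,\quad b=\frac{1-a}\zeta\,,\quad u=\E e^{-\zeta U}\,,\quad h=\frac p{1-\rho b}\,,\quad g=\frac p{1-\rho z}\,.
$$
The Pollaczek--Khinchine formula (see \cite[Chapter VIII]{a03}) states that $w=p(1-z)a/(a-z)$. Equivalently,
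\begin{equation}\label{eq:pk}
w=ah=p(1-z)+zh\,.
\end{equation}
We also put $\theta=(1-z)g/p=1-zg=(1-g)/\rho$, and note that $\|\theta\|=2$.

\begin{lem}\label{lem:queue}
We have
\begin{equation}\label{eq:id}
\Phi_W=\frac\rho p-\frac\eta p\,\frac{zu}a\,,\qquad w=g+\eta zu\theta h\,,\qquad h=p+\rho g+\eta u\theta h\,.
\end{equation}
Moreover, $(z/a)'\ge p$ on $[0,1]$, and $\|(1-z)h\|\le22p$.
\end{lem}
\begin{proof}
Taking the Laplace transform of $v$ gives $\zeta\gamma u=(1+\zeta)b-1$. Since $a=1-\zeta b$,
$$
pa\Big(\frac1g-\frac1w\Big)=(p+\zeta)a-1+\rho b=(\rho-\zeta)\{(1+\zeta)b-1\}=\eta z(1-z)u\,.
$$
This gives the first two identities. The third follows from the second, (\ref{eq:pk}) and $g=p+\rho zg$. Next, $a'/a=\rho\E[Se^{-\zeta S}]/\E e^{-\zeta S}\le\rho$, so $(z/a)'=(1-za'/a)/a\ge p$.

The coefficients of $2g-g^2$ are $p\rho^k(2-p(k+1))$, and they sum to 1. Using $(x-2)^+\le x^2/8$,
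$$
\|(1-g)^2\|\le1+\|2g-g^2\|\le2+\frac14\sum_kp\rho^k\,p^2(k+1)^2\le\frac52\,.
$$
Hence $\|(\eta u\theta)^2\|\le5/8$, while $\|\eta u\theta\|\le1$. Iterating the third identity gives $h=(1+\eta u\theta)(p+\rho g)+(\eta u\theta)^2h$. Thus $\|(1-z)h\|\le8p+\frac58\|(1-z)h\|$, and the last claim follows.
\end{proof}

The second identity in (\ref{eq:id}) recovers (\ref{eq:daly}). The first shows that $\Phi_W$ is decreasing and that
\begin{equation}\label{eq:m}
m=1+\E W=\frac{1-\eta}p\in\Big[\frac1{2p},\frac1p\Big]\,.
\end{equation}
By (\ref{eq:shift}) and (\ref{eq:pk}), $\|(1-g_{m\epsilon})w\|\le22\epsilon$. Theorem \ref{thm:rigid} therefore gives the following.

\begin{cor}\label{cor:queue}
For every load $\rho<1$ and every NBUE service time, $\Delta(W)\le d_{TV}(W,G_\mu)\le C\Delta(W)$, where $\mu=\Phi_W(z_1)$.
\end{cor}

\subsection{The extremal service times}

For $0\le t\le\log(1/(2\gamma))$, let $\alpha=\sqrt{2\gamma e^t}\le1$ and define $S_t$ by
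$$
\P(S_t>x)=\begin{cases}e^{-x}&\mbox{if }0\le x<t\,,\\ e^{-t}&\mbox{if }t\le x<t+\alpha\,,\\ (1-\alpha)e^{\alpha-x}&\mbox{if }x\ge t+\alpha\,.\end{cases}
$$
Integration shows that $\E S_t=1$, that $v(x)=e^{-t}(x-t)$ on $[t,t+\alpha)$, and that $v=0$ elsewhere. Hence $S_t\in\mathcal S_\gamma$, and
\begin{equation}\label{eq:St}
t\le U\le t+\alpha\,,\qquad\E U=t+2\alpha/3\,.
\end{equation}
The departure from exponential service can thus be placed at any age up to about $\log(1/\gamma)$. This accounts for the logarithm in Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:light}}

Let $\rho\le1/2$. By (\ref{eq:id}), $d_{TV}(W,\Geom(p))=\frac\eta2\|u\theta h\|$ and
\begin{equation}\label{eq:h0}
h_0=\frac{1-\rho^2}{1-\eta u_0}\ge1-\rho^2\,.
\end{equation}
Also by (\ref{eq:id}), $(w-g)/(1-z)$ has nonnegative coefficients, so $W$ is stochastically smaller than $\Geom(p)$. For $k\ge1$, (\ref{eq:pk}) now gives $h_k=w_{k+1}\le\rho^{k+1}$, and so
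$$
(\theta h)_k=h_k-(zgh)_k\le\rho^{k+1}-h_0p\rho^{k-1}\le-h_0\rho^{k-1}/6\,.
$$
The coefficients of $\theta h$ sum to zero. Hence $\theta h=h_0(1-\ell)$ for a p.g.f.\ $\ell$ with $\ell_0=0$ and $\ell_1\ge1/6>\eta$.

We claim that $u_1\ge\eta u_0$. We have $u_1-\eta u_0\ge\rho\E[(U-\gamma/2)e^{-\rho U}]$. By (\ref{eq:U}), the negative part of the integrand has expectation at most $\gamma^{-1}\int_0^{\gamma/2}(\gamma/2-x)x\,dx=\gamma^2/48$. Again by (\ref{eq:U}), $\gamma\le U\le\log(4/\gamma)$ with probability at least $1/2$, and there the integrand is at least $\gamma^{3/2}/4$. The claim follows.

The laws with p.g.f.s $u$ and $u\ell$ therefore both give mass at least $\eta u_0$ to the point 1. So $\frac12\|u\theta h\|\le h_0(1-\eta u_0)=1-\rho^2$, which is the upper bound.

For any compound geometric $Y$, concavity gives
$$
y_1\le y_0(1-y_0)\le p\rho+(1-2\rho)(p-y_0)\,.
$$
Since $w_0=p$ and $0\le1-2\rho\le1$,
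$$
d_{TV}(W,Y)\ge(1-2\rho)(w_0-y_0)+w_1-y_1\ge w_1-p\rho=\eta u_0h_0\,.
$$
For $S=S_0$ we have $u_0\ge e^{-\rho\sqrt{2\gamma}}$ by (\ref{eq:St}), and (\ref{eq:h0}) completes the proof.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We keep the notation of Section \ref{sec:queue}. We will often use that $p/2\le\tau\le\min\{pL,1\}$, and that $\gamma L$ and $\gamma L^2$ are bounded. In particular $p\le C\sqrt{p\tau}\le C\tau$ and $\sqrt{p\tau}/\kappa\le C(\sqrt p+L^{-1/2})$, so the final assertions of the theorem follow from (i) and (ii).

Let $\phi(x)=xe^{-x}$ for $x\ge0$, and $\phi(x)=0$ for $x<0$. The definition of $s$ gives
\begin{equation}\label{eq:s}
\phi(\tau+s)=\phi(\tau)\,,\qquad\tau+s=\frac s{1-e^{-s}}\ge1+\tau_0\,.
\end{equation}
Since $c=e^\tau(1-\tau/(s+\tau-1))$, we have $0\le c<e^\tau<2$ and $|c-1|\le C\tau$. Define
$$
D(x)=\frac12\int_0^\infty|\phi'(r-x)-c\phi'(r)|\,dr\,,\qquad x\ge0\,.
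$$
As $\phi'$ has bounded variation, $D$ is Lipschitz with an absolute constant.

\begin{lem}\label{lem:calc}
$D(x)\le\kappa$ for $0\le x\le\tau$.
\end{lem}
\begin{proof}
The function $H(r)=\phi(r-x)-c\phi(r)$ vanishes at $0$ and $\infty$, so $D(x)$ is its total increase. It is nonincreasing on $[0,x]$, and for $r>x$
$$
e^rH'(r)=(e^x-c)(1-r)+xe^x\,.
$$
If $c\le e^x$, this expression is nonincreasing in $r$ and nonnegative at $r=x$. Hence
\begin{equation}\label{eq:D}
D(x)=\sup_{r\ge0}\big\{\phi(r)+c[\phi(x)-\phi(x+r)]\big\}\,.
\end{equation}
The right-hand side is nondecreasing in $x\in[0,1]$, because there $\phi'(x)\ge\phi'(x+r)$. So $D(x)\le D(\tau)$. When $x=\tau$ we have $H'(\tau+s)=0$ by the choice of $c$, and (\ref{eq:s}) gives $D(\tau)=\phi(s)=\kappa$. Letting $r\to\infty$ in (\ref{eq:D}) also shows that $c\phi(\tau)\le\kappa$.

If $c>e^x$, then $H$ decreases and afterwards increases, so $D(x)=\max_{r\ge0}\{c\phi(x+r)-\phi(r)\}$. Since $ce^{-\tau}\le1$,
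$$
c\phi(x+r)-\phi(r)\le ce^{-x-r}\{x+r(1-e^{x-\tau})\}\le ce^{-x}\{x+(\tau-x)/e\}\,.
$$
As $\tau\le\tau_0<1-1/e$, we have $x+(\tau-x)/e\le\tau-\tau(\tau-x)\le\tau e^{x-\tau}$. Thus $D(x)\le c\phi(\tau)\le\kappa$.
\end{proof}

We now expand about the geometric law with the same mean as $W$. Let
$$
\bar g=g_{\E W}\,,\qquad\delta=1/m\,,\qquad\psi=m(1-z)\bar g^2\,,
$$
and let $y^*$ be the p.g.f.\ of $Y^*$. By (\ref{eq:geo}) and (\ref{eq:m}),
$$
p=\delta(1-\eta)\,,\qquad\|\psi\|\le2\,,\qquad\|(1-z)\psi\|\le4\delta\,,\qquad\Big\|\frac\eta p(1-z)\bar g\Big\|\le4\eta\,.
$$

\begin{lem}\label{lem:lin}
We have $\|w-\bar g\|\le C\eta p(1+\E U)$, and
$$
w=\bar g+\eta\psi(u-1)+O(\eta p)\,,\qquad y^*=\bar g+\eta(c-1)\psi+O(\eta p)\,.
$$
\end{lem}
\begin{proof}
By (\ref{eq:id}), $1/\bar g-1/w=\frac\eta p(1-z)(zu/a-1)$. Hence
\begin{equation}\label{eq:wg}
w-\bar g=\frac\eta p(1-z)\bar g\cdot h(zu-a)\,.
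\end{equation}
The first claim follows from (\ref{eq:shift}) and Lemma \ref{lem:queue}. By (\ref{eq:U}), $\eta(1+\E U)\le C$, so $\|h-\bar g\|\le\|(1-a)h\|+\|w-\bar g\|\le Cp$. Therefore
$$
h(zu-a)=h(u-1)-(1-z)uh+(1-a)h=\bar g(u-1)+O(p)\,.
$$
Substituting in (\ref{eq:wg}) gives $w-\bar g=\frac\eta{1-\eta}\psi(u-1)+O(\eta p)$. The factor $1/(1-\eta)$ can be removed, since $\eta^2\|\psi(u-1)\|\le4\delta\eta^2\E U\le C\eta p$.

The mean of $Y^*$ is $(\rho-c\eta)/p>0$. By (\ref{eq:geo}), $y^*-\bar g=(c-1)\frac\eta p(1-z)\bar gy^*$, which has norm at most $C\eta\tau$. Replacing $y^*$ by $\bar g$ and $1/p$ by $m$ on the right-hand side changes it by $O(\eta^2\tau)$, which is $O(\eta p)$.
\end{proof}

Associate with a series $f$ the step function $\widehat f(x)=mf_{\lfloor mx\rfloor}$, which is zero for $x<0$. This map is an isometry into $L^1(\mathbb R)$, and turns multiplication by $z$ into translation by $\delta$. With $k=\lfloor mx\rfloor$ we have $\widehat\psi(x)=(1-\delta)^{k-1}(1-(k+1)\delta)$ for $x\geq0$. If $\delta\le1/2$, this differs from $\phi'(x)=(1-x)e^{-x}$ by at most $C\delta(1+x)^2e^{-x}$. Since $\|\psi\|\le2$, it follows for every $\delta$ that
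\begin{equation}\label{eq:embed}
\|\widehat\psi-\phi'\|_{L^1}\le Cp\,.
\end{equation}
Let $M$ be Poisson with mean $\rho U$, given $U$. Then $M$ has p.g.f.\ $u$, and $\widehat{\psi u}=\E\,\widehat\psi(\cdot-\delta M)$.

\subsection{The upper bound}

Lemma \ref{lem:lin} and (\ref{eq:embed}) give
$$
d_{TV}(W,Y^*)\le\frac\eta2\|\psi u-c\psi\|+C\eta p\le\eta\,\E D(\delta M)+C\eta p\,.
$$
If $\tau=\tau_0$, then $c=0$ and $D$ is identically $1/e=\kappa$. Otherwise $\tau=pL$, and Lemma \ref{lem:calc} gives $D(x)\le\kappa+C(x-\tau)^+$. By (\ref{eq:U}),
\begin{align*}
\E(\delta M-pL)^+&\le\delta\E|M-\rho U|+\delta\E(U-L)^++(\delta-p)L\\
&\le\delta\sqrt{L+1}+\delta+\delta\eta L\le Cp\sqrt L=C\sqrt{p\tau}\,.
\end{align*}
This proves (i).

\subsection{The order of the lower bound}

For the rest of the proof we take $S=S_t$ with $t=\min\{\tau/p,\log(1/(2\gamma))\}$. By (\ref{eq:St}), $|U-\tau/p|\le1$. Either $t=\tau/p$, or $\alpha=1$ and $\E U=L-\log2+2/3\ge L/2$. In both cases $\E U\ge\tau/(2p)$.

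For $z\in[z_1,1]$ we have $\zeta U\le p(t+1)\le2$, so $u\ge e^{-2}$ and $u'\ge e^{-2}\rho\E U$. By Lemma \ref{lem:queue}, and since $z/a\ge1/2$ there,
$$
\Big(\frac{zu}a\Big)'\ge e^{-2}\Big(p+\frac{\rho\tau}{4p}\Big)\ge\frac{e^{-2}\tau}{8p}\,.
$$
Lemma \ref{lem:two}, (\ref{eq:id}) and (\ref{eq:m}) now give
$$
\Delta(W)\ge\frac1{48m}\cdot\frac\eta p\cdot\frac{e^{-2}\tau}{8p}\cdot\frac1{4m}\ge\frac{\eta\tau}C\,.
$$

\subsection{The constant in the lower bound}

It remains to show that $\Delta(W)\ge\eta\kappa-C\eta\sqrt{p\tau}$. Since $\kappa/\sqrt{p\tau}\le\min\{p^{-1/2},L^{1/2}\}$, we may assume that $p$ and $\gamma$ are smaller than suitable absolute constants.

Using $\delta\rho-p=\delta(\eta-p)$ and $t+1\le\min\{3\tau/p,L+1\}$, we find that
$$
\E|\delta M-\tau|\le\delta\sqrt{t+1}+\delta|\eta-p|(t+1)+p\le C\sqrt{p\tau}\,.
$$
So Lemma \ref{lem:lin} and (\ref{eq:embed}) give
\begin{equation}\label{eq:prof}
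\big\|\widehat{w-\bar g}-\eta\{\phi'(\cdot-\tau)-\phi'\}\big\|_{L^1}\le C\eta\sqrt{p\tau}\,.
\end{equation}

We construct a test functional which detects this difference, but which no compound geometric perturbation of $\bar g$ can increase to first order. The function $\Psi(x)=\int_0^x\widehat\psi$ interpolates linearly the values $\Psi(k\delta)=m(\bar g^2)_{k-1}$. It is therefore positive for $x>0$ and vanishes at infinity. It is also within $Cp$ of $\phi$. Since $\phi(\tau)\le\phi(\tau_0)<\phi(1)$ and $p$ is small, there is $\xi>1$ with $\Psi(\xi)=\Psi(\tau)$. Define
$$
T(f)=\int_\tau^\xi\widehat f(x)\,dx=\sum_k\omega_kf_k\,.
$$
The weights $\omega_k$ lie in $[0,1]$. They are supported on an interval, and equal 1 except possibly at its endpoints. By construction, $T(\psi)=0$.

By (\ref{eq:s}), $|\phi(\xi)-\phi(\tau+s)|\le Cp$ and $\tau+s\ge1+\tau_0$, so $\xi\ge1+\tau_0/2$ for small $p$. On $[1+\tau_0/2,\infty)$ the function $\phi$ is decreasing and $|\phi'(x-\tau)|\le e^\tau|\phi'(x)|$. Hence $|\phi(\xi-\tau)-\phi(s)|\le Cp$. Integrating (\ref{eq:prof}) over $[\tau,\xi]$ gives
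\begin{equation}\label{eq:Tw}
T(w-\bar g)\ge\eta\kappa-C\eta\sqrt{p\tau}\,.
\end{equation}

Let $J(j)=T(z^j\bar g^2)=\sum_k\omega_{j+k}(\bar g^2)_k$. The sequences $(\omega_k)$ and $((\bar g^2)_k)$ are log-concave without internal zeros, and this property is preserved by reflection and convolution \cite{kg71}. So $J$ has it too. Since $T(\psi)=0$, we have $J(1)=J(0)>0$, and therefore $J(j)\le J(0)$ for all $j\ge1$. Now let $Y$ be compound geometric. By (\ref{eq:cg}),
$$
A:=\frac1{\bar g}-\frac1y=(1-z)\E W+\sum_j\pi_j(z^j-1)\,,
$$
and hence
\begin{equation}\label{eq:TA}
T(\bar g^2A)=\sum_j\pi_j\{J(j)-J(0)\}\le0\,.
\end{equation}

We may assume that $d_{TV}(W,Y)\le\eta\kappa$. The first claim of Lemma \ref{lem:lin} then gives $\|y-\bar g\|\le C\eta\tau$. As $\|1/\bar g\|\le2m$, the series $f=(y-\bar g)/\bar g$ satisfies
$$
\|f\|\le Cm\eta\tau\le C\eta L\le1/2
$$
for small $\gamma$. So $\bar gA=f/(1+f)$ has norm at most $C\eta L$, and
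$$
y-\bar g=\bar g^2A+(y-\bar g)\bar gA=\bar g^2A+O(\eta^2\tau L)=\bar g^2A+O(\eta p)\,.
$$
Combining this with (\ref{eq:Tw}) and (\ref{eq:TA}),
$$
d_{TV}(W,Y)\ge T(w-y)\ge\eta\kappa-C\eta\sqrt{p\tau}\,.
$$
This completes the proof of Theorem \ref{thm:main}.\qed

\section{Some further results}\label{sec:further}

\subsection{A lower bound for every NBUE service time}\label{sec:each}

The approximation in (\ref{eq:daly}) admits an explicit lower bound which is not restricted to the worst case.

\begin{thm}\label{thm:each}
For all $\rho\in(0,1)$, $\gamma\in(0,1/2]$ and $S\in\mathcal S_\gamma$,
$$
d_{TV}(W,\Geom(1-\rho))\ge\frac{\rho^2\gamma}{1+3\rho+2\rho(1-\rho)\log(1/\gamma)}\,.
$$
\end{thm}
\begin{proof}
Let $Z$ have p.g.f.\ $ugh$. By (\ref{eq:id}), the distance equals
$$
\frac\eta p\,d_{TV}(Z,Z+1)\ge\frac\eta p\max_k\P(Z=k)\ge\frac\eta{p(2\E Z+1)}\,.
$$
The means of $u$, $g$ and $h$ are at most $\rho(L+1)$, $\rho/p$ and $\rho^2/p$, respectively. Their sum is $\rho L+2\rho/p$, and the result follows.
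\end{proof}

Below the threshold, the error of $\Geom(1-\rho)$ is thus at least $\rho^2\gamma/6$ for every $S\in\mathcal S_\gamma$, whereas that of $Y^*$ is $O(\rho^2\gamma\tau)$.

We can also compare the constants. For $S=S_0$, (\ref{eq:id}) and (\ref{eq:St}) give $\|h-g\|\le2p+2\eta$ and $\|u-1\|\le2\sqrt{2\gamma}$. So, as $\rho\to1$ and $\gamma\to0$,
$$
\frac{d_{TV}(W,\Geom(1-\rho))}\eta=\frac12\|\theta g\|+o(1)=\max_k\,p(k+1)\rho^k+o(1)\to\frac1e\,.
$$
Since $\kappa<1/e$ when $\tau<\tau_0$, this shows that $\tau_0$ is the exact threshold for the asymptotic optimality of $\Geom(1-\rho)$.

\subsection{The bound for IFR distributions}

Corollary 2.1 of \cite{d16} states that $d_{TV}(W,\Geom(q))\le1-q(1+\E W)$ if $W$ is IFR with $\P(W=0)=q$. In contrast to (\ref{eq:daly}), this cannot be improved by a constant factor for any $q\in(0,1)$, even by compounding.

Let $N\sim\Geom(q)$ and $W=\min\{N,n\}$ with $n\ge1$. Then $W$ is IFR, and the bound equals $\epsilon=(1-q)^{n+1}$. If $Y$ is compound geometric and $d_{TV}(W,Y)\le\epsilon$, then (\ref{eq:nwu}) gives
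$$
d_{TV}(W,Y)\ge\P(Y\ge n+1)\ge(1-q-\epsilon)^{n+1}=\epsilon\,\{1-(1-q)^n\}^{n+1}\,.
$$
Hence $\Delta(W)/\epsilon\to1$ as $n\to\infty$.

\end{document}
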